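# Uniform Generalization, Exponential Concentration, and the Price of Confidence in Adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm generalizes uniformly at rate $\epsilon$ if its expected generalization gap is at most $\epsilon$ for every distribution and every bounded loss built from its output. This guarantee is known to allow heavy tails: the gap can be large with probability of order $\epsilon$. We prove that heavy tails are never forced by the learning problem. Any algorithm that generalizes uniformly at rate $\epsilon\ge 1/m$ with $m$ examples can be converted into one that uses $N=O(m\log\log(1/\epsilon))$ examples and whose gap exceeds $16\epsilon+t$ with probability at most $8e^{-Nt^2}$. The same bound holds for every low-sensitivity statistic chosen after seeing the output. Accuracy in expectation becomes accuracy with sub-Gaussian tails. The conversion also applies to algorithms that interact with an adversarial analyst, and it never refuses to answer. As a consequence, $k$ adaptive statistical queries can be answered to accuracy $\alpha$, with failure probability $\beta$, from $O((\sqrt k+\log(1/\beta))/\alpha^2)$ examples. Earlier bounds grow like $\sqrt{k\log(1/\beta)}$. Finally, we show that the conversion is optimal up to constants and the iterated logarithm.

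## 1 INTRODUCTION

A hypothesis learned from data is seldom the end of an analysis. It suggests further losses, statistics and models, which are then evaluated on the same data. A useful guarantee against overfitting should cover these later uses, and it should fail only rarely.

Suppose an algorithm $\mathcal L$ receives a sample $S=(Z_1,\dots,Z_m)$ drawn i.i.d. from a distribution $p$ on $\mathcal Z$, and outputs $H$. A *parametric loss* is any family of functions $L(\cdot;h):\mathcal Z\to[0,1]$ indexed by the possible outputs. Its empirical and true risks are
$$R_{emp}(H;S)=\frac1m\sum_{i=1}^m L(Z_i;H),\qquad R_{true}(H)=\mathbb E_{Z\sim p}L(Z;H).$$
We call their difference the *gap*. There are two very different ways to require that it be small.

**Definition 1 (Uniform Generalization; Alabdulmohsin, 2015).** An algorithm generalizes uniformly at rate $\epsilon$ if, for all distributions and all parametric losses,
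$$\big|\mathbb E[R_{emp}(H;S)-R_{true}(H)]\big|\le\epsilon .$$

**Definition 2 (Exponential Concentration).** An algorithm that uses $N$ examples concentrates exponentially at scale $\epsilon$ if, for all distributions, all parametric losses and all $t>0$,
$$\mathbb P\big\{|R_{emp}(H;S)-R_{true}(H)|>\epsilon+t\big\}\le 8e^{-Nt^2}.$$

The first definition only limits the information that $H$ carries about one random training example. The second says that, apart from a shift by $\epsilon$, every loss behaves as if it had been fixed before the data were drawn.

Alabdulmohsin (2016) studied what the first property implies about deviations, and asked whether the exponential decay familiar from VC theory is attainable. For a given algorithm, his answer was negative: the gap can equal $t$ with probability $\epsilon/t$. This leaves open the question that matters for designing algorithms. *If a problem can be solved with uniform generalization, can it be solved with exponential concentration from about the same amount of data?*

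The usual remedies do not settle this. Repeating the algorithm on disjoint blocks and validating multiplies the sample size by $\log(1/\beta)$ for failure probability $\beta$. Moreover, a hypothesis can pass validation while encoding its entire block. Hiding the $m$ examples among $m/\epsilon$ unused ones does give exponential concentration, but at the typical rate $\epsilon=m^{-1/2}$ it requires $m^{3/2}$ examples.

We answer the question affirmatively in Theorem 2. The sample size grows by a factor $O(\log\log(1/\epsilon))$, and one converted algorithm serves all confidence levels. The result covers every problem with a bounded loss in the general setting of learning, as well as adaptive data analysis. For algorithms that are already stable in total variation, the factor is $2$. This yields an additive price for confidence in answering adaptive statistical queries. At $\beta=e^{-\sqrt k}$, for example, it lowers the dependence of the sample size on $k$ from $k^{3/4}$ to $k^{1/2}$.

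The proof has three steps:

1. Resampling with random weights makes the algorithm stable on every sample.
2. A single Metropolis sweep can then certify that the training sample is close to a sample that is exactly independent of the output. It succeeds with constant probability.
3. The algorithm can be conditioned on this success online, without knowing the analyst's strategy. No event becomes more than twice as likely.

These are results about sample complexity. We do not claim that the conversion is computationally efficient in general.

Sections 2 to 4 fix notation and review earlier work. Section 5 presents the results, their implications and their tightness. The appendices contain the proofs.

## 2 Terminology and Notation

The domain $\mathcal Z$ and the set of possible answers are countable, which avoids questions of measurability. None of our general bounds depends on their sizes. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $pg=\mathbb E_{Z\sim p}g(Z)$. The empirical distribution of $S$ is $\hat p_S$. Logarithms are natural unless a base is shown. A function of $N$ examples has *low sensitivity* if replacing one example changes it by at most $1/N$.

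**Adaptive learning.** An algorithm holds a sample and interacts with an *analyst* for $k$ rounds. In round $j$ the analyst sends a request $x_j$, chosen as a function of the earlier answers, and the algorithm returns $y_j$. The output is the transcript $H=(x_1,y_1,\dots,x_k,y_k)$. An ordinary learning algorithm is the case of one round and one possible request.

We write $\mathcal L(h\mid S)$ for the probability that $\mathcal L$, holding $S$ and given the requests in $h$, returns the answers in $h$. This number does not depend on the analyst. For each analyst, these numbers sum to one over the transcripts consistent with that analyst.

Every property of an algorithm, including those in Definitions 1 and 2, is required against every analyst. We treat analysts and losses as deterministic. For randomized ones, the bounds hold conditionally on their coins.

**Error.** A *problem* assigns to each transcript $h$ a family $\mathcal G_h$ of functions $\mathcal Z\to[-1,1]$ containing the zero function. The error of $h$ is
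$$\mathcal E(h;p)=\sup_{g\in\mathcal G_h}pg\in[0,1].$$
The functions $g=\ell(\cdot;h)-\ell(\cdot;h')$, with $h'$ ranging over a comparison class, give the excess risk for a loss $\ell$. The functions $g=\pm(x_j-y_j)$, for queries $x_j:\mathcal Z\to[0,1]$ and answers $y_j\in[0,1]$, give the largest error $\max_j|y_j-px_j|$.

An algorithm has *expected error* $\alpha$ if $\mathbb E\,\mathcal E(H;p)\le\alpha$ for every $p$. It has *empirical error* $\alpha$ if $\mathbb E[\mathcal E(H;\hat p_S)\mid S]\le\alpha$ for every $S$.

## 3 Related Work

Many information measures bound the expected gap for all losses at once. They include mutual information (Russo and Zou, 2016), individual-sample information (Bu et al., 2020) and conditional mutual information (Steinke and Zakynthinou, 2020). Their limitations in the tail are well documented. Bassily et al. (2018) show that mutual information gives only polynomial tails. Harutyunyan et al. (2022) show that individual-sample information under one fixed distribution gives no tail bound at all. These are statements about a given algorithm, and do not exclude a better algorithm for the same problem.

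The high-probability requirement is known as robust, or post hoc, generalization (Cummings et al., 2016; Nissim et al., 2018). It is usually obtained from stronger structure, such as sample compression, short descriptions or differential privacy (Dwork et al., 2015a; Bassily et al., 2016; Jung et al., 2020). The exponential bounds of Feldman and Vondrák (2019) concern one fixed loss and assume worst-case stability.

For $k$ adaptive statistical queries, the best published bound that we know is $O(\sqrt{k\log(1/(\alpha\beta))}/\alpha^2)$ examples, valid unless $\beta$ is extremely small (Dagan and Kur, 2022). Blanc (2023) obtains a bound of similar multiplicative form by subsampling. Privacy arguments face an obstacle here. Their transfer theorems need $\delta\lesssim\beta$, and a factor $\sqrt{\log(1/\delta)}$ is inherent in differential privacy (Steinke and Ullman, 2016). These earlier mechanisms are efficient, whereas ours is not known to be.

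Our proof borrows several ideas.

- **Resampling.** Random weights go back to the Bayesian bootstrap (Rubin, 1981). Soloff et al. (2024) and Barber and Samworth (2026) use ensembling to stabilize averaged outputs; we need stability of the entire output distribution. Differentiating with respect to the data distribution is the basis of fingerprinting arguments (Dwork et al., 2015b).
- **The sweep.** We use the paired sample of Steinke and Zakynthinou (2020). Exchanging examples one at a time follows the hybrid argument of Bassily et al. (2016). Posterior resampling appears in Jung et al. (2020), and the use of a stationary Markov chain to produce exact copies appears in Besag and Clifford (1989).
- **Online conditioning.** This is a Doob transform by the value function of a game, in the spirit of the pessimistic estimators of Raghavan (1988).

## 4 Uniform Generalization

### 4.1 Uniform Generalization vs. Stability on Every Sample

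Uniform generalization is an average over i.i.d. samples. We also need a notion that holds for each sample separately.

**Definition 3 (Stability).** An algorithm $\mathcal M$ on $n$ examples is *$\gamma$-stable* if, for each analyst, there are distributions $\mathcal M_{-i}(\cdot\mid S)$ that do not depend on the $i$-th example and satisfy
$$\frac1n\sum_{i=1}^n \mathrm{TV}\big(\mathcal M(\cdot\mid S),\mathcal M_{-i}(\cdot\mid S)\big)\le\gamma\qquad\text{for every }S\in\mathcal Z^n .$$

This is the total variation analogue of the average leave-one-out KL stability of Feldman and Steinke (2018), which implies it by Pinsker's inequality. An $(\varepsilon,\delta)$-differentially private algorithm is $(e^\varepsilon-1+\delta)$-stable.

### 4.2 Previous Results

Let $Z_{trn}$ be a uniformly random entry of the sample. The *variational information* is
$$\mathcal J(Z_{trn};H)=\sum_z p(z)\,\mathrm{TV}\big(\mathrm{Law}(H\mid Z_{trn}=z),\mathrm{Law}(H)\big).$$

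**Fact 1 (Alabdulmohsin, 2015).** For each distribution, the supremum of the absolute expected gap over all parametric losses equals $\mathcal J(Z_{trn};H)$.

This is the dual formula for total variation, and it is the only earlier result on uniform generalization that our proofs use. In particular, we do not use the tail bound in Theorem 4 of Alabdulmohsin (2016). Its distribution-dependent form is contradicted by the example of Harutyunyan et al. (2022), in which $\mathcal J=0$ and the gap is large with constant probability.

The lower bound in Theorem 5 of Alabdulmohsin (2016) uses an algorithm that, with probability $\epsilon/t$, publishes a fraction $t$ of its sample. That algorithm is $\epsilon$-stable. Thus stability alone does not give exponential tails either.

## 5 Polynomial Concentration vs. Exponential Concentration

### 5.1 Heavy Tails That Cannot Be Censored

In the last example, overfitting is a rare event that could simply be suppressed. We first show that the general situation is worse.

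**Proposition 1.** For every $m\ge2$ there are an algorithm $\mathcal L$ on $m$ examples that generalizes uniformly at rate $1/m$, a distribution $p$, and $15m^3$ parametric losses with the following properties.

1. Under $p$, with probability at least $0.9$, one of these losses has gap at least $1/3$.
2. Let $\mathcal L'$ be any algorithm whose joint law of $(S,H)$ under $p$ is within total variation $1/2$ of that of $\mathcal L$. Then, for $\mathcal L'$, some fixed parametric loss has gap at least $1/3$ with probability at least $1/(40m^3)$.

So $O(\log m)$ additional bits, namely the index of the bad loss, can expose severe overfitting. Discarding even half of the runs does not remove the polynomial tail.

### 5.2 Resampling

The remedy is to use the quantifier over all distributions in Definition 1. Give weight $w_i$ to the $i$-th example, and run $\mathcal L$ on draws from the weighted empirical distribution. Uniform generalization under these distributions bounds the derivatives of the output law with respect to $\log w_i$. If $\log w_i$ is uniformly distributed, we can integrate the derivative down to a small weight. Polynomial approximation covers the remaining distance to weight zero.

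For $0<\epsilon\le1$, put
$$d=\lceil\log_2(1/\epsilon)\rceil+7,\qquad \Lambda=\log(8d^2).$$
Thus $\Lambda=O(\log\log(1/\epsilon))$ as $\epsilon\to0$.

**Lemma 1.** Suppose $\mathcal L$ uses $m$ examples, generalizes uniformly at rate $\epsilon\in[1/m,1]$, and has expected error $\alpha$. For every $n\ge3m\Lambda$ there is a $4\epsilon$-stable algorithm on $n$ examples with empirical error $\alpha+\epsilon$. It runs $\mathcal L$ once, on a resample of its input.

### 5.3 Certificates and Online Conditioning

Next, we look for evidence that a particular run has not overfitted. Having produced $H$, we try to exchange each training example for a spare one while keeping $H$ fixed.

Arrange $2n$ examples as $n$ pairs, $T=(z_{i,0},z_{i,1})_{i\le n}$. For $u\in\{0,1\}^n$, let $T_u=(z_{i,u_i})_{i\le n}$. Write $\bar u$ for the complement of $u$, and $u^{(i)}$ for $u$ with bit $i$ flipped. The *reference experiment* for an algorithm $\mathcal M$ is as follows.

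1. Draw $U$ uniformly from $\{0,1\}^n$. Put $S=T_U$ and $G=T_{\bar U}$. Run $\mathcal M$ on $S$ against the analyst, obtaining $H$.
2. Start from $u=U$. For $i=1,\dots,n$, move from $u$ to $u^{(i)}$ with probability
$$\min\Big\{1,\ \frac{\mathcal M(H\mid T_{u^{(i)}})}{\mathcal M(H\mid T_u)}\Big\}.$$
3. Let $D$ be the number of refused moves, let $U'$ be the final state, and put $F=T_{\overline{U'}}$.

**Lemma 2.** The reference experiment has the following properties.

1. The samples $F$ and $S$ differ in at most $D$ positions.
2. If $T\sim p^{2n}$, then $G\sim p^n$ is independent of $(U,S,H)$, and $F\sim p^n$ is independent of $(U,H)$.
3. If $\mathcal M$ is $\gamma$-stable, then $\mathbb E[D\mid T]\le2\gamma n$ for every $T$.

A small value of $D$ is therefore a certificate. It shows that the training sample nearly coincides with a sample on which every classical concentration inequality is valid. It can be computed without knowing $p$.

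With one round, we could repeat the experiment until the certificate appears. With many rounds this is impossible, because released answers cannot be withdrawn and future requests are unknown. The next lemma overcomes this at a cost that does not depend on the number of rounds.

**Lemma 3.** Let $W$ be a nonnegative function on complete transcripts. Suppose that, for every analyst, the sum of $W(h)$ over the transcripts consistent with that analyst lies in $[\frac12,1]$. Then there is a rule that answers every request and that, against every analyst, produces each transcript $h$ with probability at most $2W(h)$.

### 5.4 Uniform Generalization Yields Exponential Concentration

We apply Lemma 3 with $W(h)$ equal to the probability of producing $h$ together with a certificate. The resulting algorithm looks at the whole input. However, it is dominated by twice the certified part of the reference experiment, where overfitting is exponentially unlikely.

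**Theorem 1.** Let $\mathcal M$ be a $\gamma$-stable algorithm on $n$ examples with empirical error $\alpha$. There is an algorithm $\mathcal M^\star$ on $N=2n$ examples such that the following hold for every $p$, every analyst and every $t>0$, when its input is $T\sim p^N$.

**(a)** For every family of low-sensitivity functions $f_h:\mathcal Z^N\to\mathbb R$,
$$\mathbb P\big\{|f_H(T)-\mathbb E_{T'\sim p^N}f_H(T')|>4\gamma+t\big\}\le8e^{-Nt^2}.$$

**(b)** For every parametric loss, writing $\sigma_h^2=\mathrm{Var}_{Z\sim p}L(Z;h)$,
$$\mathbb P\Big\{|R_{emp}(H;T)-R_{true}(H)|>4\gamma+2\sigma_H\sqrt{\tfrac tN}+\tfrac{4t}{3N}\Big\}\le8e^{-t}.$$

**(c)** The error satisfies
$$\mathbb P\big\{\mathcal E(H;p)>4\alpha+16\gamma+t\big\}\le2e^{-Nt^2/4}.$$

Applying Theorem 1 to the algorithm of Lemma 1, with $\gamma=4\epsilon$ and empirical error $\alpha+\epsilon$, gives the main result.

**Theorem 2 (Main Theorem).** Suppose $\mathcal L$ uses $m$ examples, generalizes uniformly at rate $\epsilon\in[1/m,1]$, and has expected error $\alpha$. For every even $N\ge6m\Lambda$ there is an algorithm $\mathcal L^\star$ on $N$ examples such that, for every distribution, analyst, parametric loss and $t>0$,
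$$\mathbb P\big\{|R_{emp}(H;T)-R_{true}(H)|>16\epsilon+t\big\}\le8e^{-Nt^2},$$
$$\mathbb P\big\{\mathcal E(H;p)>4\alpha+68\epsilon+t\big\}\le2e^{-Nt^2/4}.$$
Parts (a) and (b) of Theorem 1 also hold for $\mathcal L^\star$, with $16\epsilon$ in place of $4\gamma$.

**Remark 1.** Every output of $\mathcal L^\star$ is a possible output of $\mathcal L$, so a proper learner remains proper. In the one-round case of Theorem 1, $\mathcal M^\star$ repeats the reference experiment at most twice on average. It is then efficient whenever $\mathcal M$, its output probabilities and its empirical error can be computed efficiently.

### 5.5 Implications

#### 5.5.1 Robustness

Alabdulmohsin (2016, Theorem 3) considers adding a variable $K$ with finitely many values to the output. The bound stated there multiplies the variational information by $1+|\mathcal K|/2$. Proposition 1 shows that a severe loss is unavoidable for the original algorithm. After conversion, only the usual cost of a union bound remains.

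**Corollary 1.** Let $H$ be the output of $\mathcal L^\star$, and let $K\in\mathcal K$ depend arbitrarily on the sample and on $H$. Then
$$\mathcal J(Z_{trn};(H,K))\le16\epsilon+\sqrt{\frac{1+\log(8|\mathcal K|)}{N}} .$$

More generally, suppose the output selects a class $\mathcal C_H$ of $[0,1]$-valued functions. The statistic $f_h(T)=\sup_{g\in\mathcal C_h}|\hat p_Tg-pg|$ has low sensitivity. By part (a), the VC and Rademacher bounds for a fixed class therefore remain valid for the selected class, up to an additive $16\epsilon$ and the usual deviation term.

#### 5.5.2 Information-Theoretic Bounds

For losses in $[0,1]$, the absolute expected gap is at most $\frac1m\sum_i\sqrt{I(Z_i;H)/2}$ (Bu et al., 2020). It is also at most $\sqrt{2\,\mathrm{CMI}/m}$, where CMI is the conditional mutual information of Steinke and Zakynthinou (2020). If either expression is at most $\epsilon$ for all distributions, with $\epsilon\in[1/m,1]$, Theorem 2 applies. A distribution-free bound of either kind thus yields a comparably accurate learner with sub-Gaussian and Bernstein tails for a single draw of its hypothesis.

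#### 5.5.3 Adaptive Statistical Queries

**Corollary 2.** For every $k$ and every even $N$, there is an algorithm on $N$ examples that answers $k$ adaptively chosen queries $x_j:\mathcal Z\to[0,1]$ and satisfies
$$\mathbb P\Big\{\max_{j\le k}|y_j-px_j|>\frac{62\,k^{1/4}}{\sqrt N}+t\Big\}\le2e^{-Nt^2/4}$$
for every distribution, analyst and $t>0$. It also concentrates exponentially at scale $13k^{1/4}/\sqrt N$. Hence accuracy $\alpha$ with failure probability $\beta$ requires only
$$N=O\Big(\frac{\sqrt k+\log(1/\beta)}{\alpha^2}\Big).$$

In particular, $\log^2(1/\beta)$ adaptive queries cost no more than one query, up to a constant factor.

The same reasoning applies to any private mechanism. An $(\alpha,\alpha)$-differentially private algorithm with empirical error $\alpha$ can be used in Theorem 1. Its privacy parameters do not have to shrink with $\beta$.

### 5.6 Tightness Result

Fix a problem with $|\mathcal Z|\ge2$. Let $m^*(\epsilon)$ be the least sample size at which some algorithm has expected error $\epsilon$ and generalizes uniformly at rate $\epsilon$. Let $N^*(\epsilon,\beta)$ be the least sample size at which some algorithm satisfies
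$$\mathbb P\{\mathcal E(H;p)>\epsilon\}\le\beta\quad\text{and}\quad\mathbb P\{|R_{emp}-R_{true}|>\epsilon\}\le\beta$$
for all distributions, analysts and parametric losses.

**Theorem 3.** There are absolute constants $c,C,\epsilon_0>0$ such that, for every problem and all $0<\beta\le\epsilon\le\epsilon_0$,
$$c\Big[m^*(2\epsilon)+\frac{\log(1/\beta)}{\epsilon^2}\Big]\le N^*(\epsilon,\beta)\le C\Big[m^*\big(\tfrac{\epsilon}{73}\big)\log\log\tfrac1\epsilon+\frac{\log(1/\beta)}{\epsilon^2}\Big].$$

So an expectation bound on a single training example determines the sample complexity of robust generalization at high confidence, up to constants and the iterated logarithm.

Corollary 2 is tight in a similar sense. One query already requires $\Omega(\log(1/\beta)/\alpha^2)$ examples. On large domains, every algorithm requires $\Omega(\sqrt k)$ examples at constant accuracy (Steinke and Ullman, 2015). The sample complexity at small constant accuracy is therefore $\Theta(\sqrt k+\log(1/\beta))$. For algorithms with post hoc generalization, the term $\sqrt k/\alpha^2$ is also necessary up to logarithmic factors (Nissim et al., 2018).

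## 6 Conclusions

Uniform generalization does not give exponential tails for the algorithm at hand, but it gives them for the problem being solved. In both ordinary and adaptive learning, it suffices to control the gap and the error in expectation. Confidence then costs an additive number of examples, of the same order as for estimating one mean.

Two questions remain open. We do not know whether the factor $\log\log(1/\epsilon)$ can be removed, or whether the bound of Corollary 2 can be attained in polynomial time.

## Appendix A. Proof of Proposition 1

Let $\mathcal Z$ be finite and put $M=15m^3$. The algorithm draws independent uniformly random subsets $A_1,\dots,A_M$ of $\mathcal Z$. Call their joint law $\nu$. If the entries of the sample are distinct, it picks a uniformly random index $K$ and adds all of them to $A_K$. It outputs the list $H=(A_1,\dots,A_M)$. Tests for repeated entries also occur in the examples of Nissim et al. (2018) and Harutyunyan et al. (2022).

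Given a sample $s$ with distinct entries, the density of $H$ with respect to $\nu$ is
$$\rho_s=\frac1M\sum_j2^m\,\mathbb I\{s\subseteq A_j\}.$$
For other samples, $\rho_s=1$. If $s$ and $s'$ each have distinct entries, then $\mathbb E_\nu[\rho_s\rho_{s'}]=1+(2^{|s\cap s'|}-1)/M$. Otherwise this expectation is $1$.

Fix any $p$ and any $z$ in its support. Put $l=m-1$, and let $S_0,S_0'\sim p^l$ be independent. Since the algorithm is symmetric,
$$\chi^2\big(\mathrm{Law}(H\mid Z_{trn}=z)\,\|\,\nu\big)\le\frac2M\,\mathbb E\big[2^{|S_0\cap S_0'|}\,\mathbb I\{S_0,S_0'\text{ each have distinct entries}\}\big].$$
The expectation equals $(l!)^2$ times the coefficient of $x^ly^l$ in
$$\prod_{v\in\mathcal Z}\big(1+p(v)x+p(v)y+2p(v)^2xy\big).$$
All coefficients are nonnegative. At $x=y=l$ the product is at most $e^{2l}$, because $1+2r+2r^2\le e^{2r}$ for $r\ge0$. By Stirling's bound, the expectation is at most $(l!\,e^l/l^l)^2\le e^2l$.

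The $\chi^2$ divergence is thus at most $2e^2m/M\le m^{-2}$. Every conditional law of $H$, and hence its marginal law, is within total variation $1/(2m)$ of $\nu$. This gives $\mathcal J(Z_{trn};H)\le1/m$ for every $p$.

Now take $p$ uniform and $\mathcal Z$ sufficiently large. With probability at least $0.9$, the entries of the sample are distinct and $p(A_K)\le2/3$. Among the losses $L_j(z;H)=\mathbb I\{z\in A_j\}$, the one with $j=K$ then has gap at least $1/3$.

Under $\mathcal L'$, the event that some $L_j$ has such a gap still has probability at least $0.4$. For some fixed $j$ the probability is therefore at least $0.4/M\ge1/(40m^3)$. ∎

## Appendix B. Proof of Lemma 1

Put $a=1/(8d^2)$, so that $\Lambda=\log(1/a)$. Let $w_1,\dots,w_n$ be independent with density $1/(\Lambda s)$ on $[a,1]$. Their mean is $\mu=(1-a)/\Lambda$. Since $d\ge7$ and $n\ge3m\Lambda$, we have $(n-1)\mu\ge2m$.

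On input $S=(z_1,\dots,z_n)$, the algorithm $\mathcal M$ draws $w$ privately. It runs $\mathcal L$ on $m$ independent draws from
$$p_w=\frac1{|w|}\sum_iw_i\delta_{z_i},\qquad |w|=\sum_iw_i .$$
Fix $S$ and an analyst. Let $Q_w$ be the law of the transcript given $w$, so that $\mathcal M(\cdot\mid S)=\mathbb E\,Q_w$. Define $\mathcal M_{-i}$ in the same way, but with $w_i$ set to zero. It does not depend on $z_i$.

**Step 1: derivatives.** Write $\partial_i=\partial/\partial w_i$. We have $\partial_ip_w=(\delta_{z_i}-p_w)/|w|$. The product rule gives
$$\partial_iQ_w=\frac m{|w|}\big(Q_w^{z_i}-Q_w\big),$$
where $Q_w^z$ is the law of the transcript under $p_w$, given that a uniformly random entry of the resample equals $z$. Applying Fact 1 to the distribution $p_w$, we obtain
$$\sum_iw_i\|\partial_iQ_w\|_1\le2m\epsilon\qquad\text{for all }w\in[a,1]^n. \tag{1}$$
When the other weights are fixed, the choice of density gives
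$$\int_a^1\|\partial_iQ_w\|_1\,dw_i=\Lambda\,\mathbb E_{w_i}\big[w_i\|\partial_iQ_w\|_1\big]. \tag{2}$$

**Step 2: extension to weight zero.** Fix the weights other than $w_i$, and suppose their sum $B$ is at least $m$. We claim that
$$\int_0^1\|\partial_iQ_w\|_1\,dw_i\le2\int_a^1\|\partial_iQ_w\|_1\,dw_i+\epsilon. \tag{3}$$

Substitute $v=w_i/(B+w_i)$. The values $w_i=1$ and $w_i=a$ correspond to
$$v_1=\frac1{B+1}\le\frac1m,\qquad v_a=\frac a{B+a}\le2av_1 .$$
We have $p_w=q+v(\delta_{z_i}-q)$ for a distribution $q$ that does not depend on $v$. Expanding the $m$-fold product shows that
$$Q_w=Q(v)=\sum_{j=0}^mc_jv^j,\qquad\|c_j\|_1\le\binom mj2^j .$$
Let $\Pi$ be the sum of the terms of degree at most $d$. Then
$$r:=\int_0^{v_1}\|Q'-\Pi'\|_1\,dv\le\sum_{j>d}\frac{2^j}{j!}\le e^42^{-d-1}\le\frac\epsilon3 .$$

The Markov brothers' inequality states that a real polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le(2d^2/v_1)\max|P|$ on $[0,v_1]$. Apply it to the coordinate $\Pi_h-\Pi_h(0)$ for each transcript $h$. This gives
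$$\max_{[0,v_1]}|\Pi_h'|\le\frac{2d^2}{v_1}\int_0^{v_1}|\Pi_h'| .$$
Multiplying by $v_a$ and summing over $h$,
$$\int_0^{v_a}\|\Pi'\|_1\le4ad^2\int_0^{v_1}\|\Pi'\|_1=\frac12\int_0^{v_1}\|\Pi'\|_1 .$$
Hence $\int_0^{v_1}\|\Pi'\|_1\le2\int_{v_a}^{v_1}\|\Pi'\|_1$. Replacing $\Pi$ by $Q$ costs at most $3r\le\epsilon$. Changing variables back proves (3).

**Step 3: stability.** We have $\mathbb EB\ge2m$ and $\mathrm{Var}B\le\mathbb EB$. Chebyshev's inequality gives $\mathbb P\{B<m\}\le4/\mathbb EB\le2\epsilon$. When $B\ge m$, setting $w_i$ to zero changes $Q_w$ by at most the left side of (3). Therefore, by (2),
$$\|\mathcal M(\cdot\mid S)-\mathcal M_{-i}(\cdot\mid S)\|_1\le4\epsilon+2\Lambda\,\mathbb E\big[w_i\|\partial_iQ_w\|_1\big]+\epsilon .$$
By (1), the average over $i$ is at most $5\epsilon+4\Lambda m\epsilon/n\le7\epsilon$. Halving shows that $\mathcal M$ is $4\epsilon$-stable.

**Step 4: empirical error.** Choose any $g_h\in\mathcal G_h$ for each $h$. The choice may depend on $S$, but not on $w$. Put $\phi_i(w)=\sum_hQ_w(h)g_h(z_i)$. Since $\mathcal L$ has expected error $\alpha$ under $p_w$,
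$$\sum_iw_i\phi_i(w)\le\alpha|w|. \tag{4}$$

Fix the other weights and regard $\phi_i$ as a function of $w_i$. Writing it as the integral of its derivative gives
$$\mathbb E_{w_i}[(w_i-\mu)\phi_i]=\int_a^1\phi_i'(s)\,\mathbb E\big[(w_i-\mu)\mathbb I\{w_i>s\}\big]\,ds .$$
The inner expectation lies in $[0,\mu]\subseteq[0,1/\Lambda]$. Also, $|\phi_i'|\le\|\partial_iQ_w\|_1$. By (2) and (1),
$$\sum_i\big|\mathbb E[(w_i-\mu)\phi_i]\big|\le2m\epsilon .$$
Taking expectations in (4) now gives $\mu\sum_i\mathbb E\phi_i\le\alpha n\mu+2m\epsilon$. Since $n\mu\ge2m$,
$$\mathbb E[\hat p_Sg_H\mid S]=\frac1n\sum_i\mathbb E\phi_i\le\alpha+\epsilon .$$
Letting each $g_h$ approach the supremum that defines $\mathcal E(h;\hat p_S)$ completes the proof. ∎

## Appendix C. Proof of Lemma 2

If move $i$ is accepted, then $U_i'=1-U_i$, and so $F_i=S_i$. This proves part 1.

Fix $T$. Before the sweep, the pair consisting of the state and the transcript has law $2^{-n}\mathcal M(h\mid T_u)$. Under this law, move $i$ carries the mass
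$$2^{-n}\min\big\{\mathcal M(h\mid T_u),\mathcal M(h\mid T_{u^{(i)}})\big\}$$
from $(u,h)$ to $(u^{(i)},h)$, and the same mass back. Every move therefore preserves the law. In particular, $(T,U',H)$ has the same distribution as $(T,U,H)$.

Suppose $T\sim p^{2n}$. Then $U$, $S$ and $G$ are independent, and $H$ is generated from $S$. So $G\sim p^n$ is independent of $(U,S,H)$.

By the invariance just proved, $(F,H)$ has the same law as $(G,H)$. Thus $F\sim p^n$ is independent of $H$. Finally, the sweep can be described using only $S$, $G$, $H$ and its own coins, since move $i$ exchanges the $i$-th entries of the two samples. Hence $(F,H)$ is independent of $U$. This proves part 2.

By invariance again, the probability given $T$ that move $i$ is refused equals
$$2^{-n}\sum_{u,h}\big(\mathcal M(h\mid T_u)-\mathcal M(h\mid T_{u^{(i)}})\big)_+=\mathbb E_U\,\mathrm{TV}\big(\mathcal M(\cdot\mid T_U),\mathcal M(\cdot\mid T_{U^{(i)}})\big).$$
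The distribution $\mathcal M_{-i}$ is the same on $T_U$ and on $T_{U^{(i)}}$, and $U^{(i)}$ is uniform. By the triangle inequality, the probability is at most
$$2\,\mathbb E_U\,\mathrm{TV}\big(\mathcal M(\cdot\mid T_U),\mathcal M_{-i}(\cdot\mid T_U)\big).$$
Summing over $i$ proves part 3. ∎

## Appendix D. Proof of Lemma 3

Define $V$ on partial transcripts by backward induction. On complete transcripts put $V=W$. For a transcript $\tau$ of fewer than $k$ rounds, put
$$V(\tau)=\inf_x\sum_yV(\tau,x,y).$$

By induction, $V(\tau)$ is the infimum, over all ways for the analyst to continue from $\tau$, of the total weight of the resulting complete transcripts. For the inductive step, note that continuations after different answers can be chosen separately. There are countably many answers, so they can be chosen with arbitrarily small total slack. It follows that $V(\emptyset)\ge\frac12$, and that all the sums above are at most $1$.

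At history $\tau$ and request $x$, answer $y$ with probability
$$\frac{V(\tau,x,y)}{\sum_{y'}V(\tau,x,y')}\le\frac{V(\tau,x,y)}{V(\tau)} .$$
If $V(\tau)>0$, the denominator is positive for every request, and the next history again has positive value. The rule therefore always answers. Multiplying these bounds along a transcript $h$ shows that its probability is at most $W(h)/V(\emptyset)\le2W(h)$. ∎

## Appendix E. Proof of Theorem 1

Call the reference experiment *successful* if
$$D\le8\gamma n\qquad\text{and}\qquad\mathcal E(H;\hat p_S)\le4\alpha .$$
Fix $T$ and an analyst. By Lemma 2, the bound on the empirical error and Markov's inequality, each condition fails with probability at most $1/4$.

Define
$$W_T(h)=2^{-n}\sum_u\mathcal M(h\mid T_u)\;\mathbb P\{\text{success}\mid T,\ U=u,\ H=h\},$$
omitting terms with $\mathcal M(h\mid T_u)=0$. The last factor involves only the coins of the sweep, so $W_T$ depends neither on the analyst nor on $p$. For each analyst, its sum over the consistent transcripts is the probability of success, which lies in $[\frac12,1]$.

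On input $T$, let $\mathcal M^\star$ follow the rule of Lemma 3 for $W_T$. Write $\mathbb P^\star$ for probabilities under $\mathcal M^\star$, and $\mathbb P^0$ for probabilities in the reference experiment. For every event $E$ determined by $(T,H)$,
$$\mathbb P^\star(E)\le2\,\mathbb P^0(E\cap\text{success}). \tag{5}$$
It remains to bound the right side, using the independence statements of Lemma 2.

**Part (a).** For $s,g\in\mathcal Z^n$, let $T(U,s,g)$ be the paired sample whose selected half is $s$ and whose other half is $g$. Given $(U,H)$, put
$$\bar f(s)=\mathbb E_{G'\sim p^n}f_H\big(T(U,s,G')\big),\qquad\theta=\mathbb E_{T'\sim p^N}f_H(T').$$
Replacing one entry of $s$ changes $\bar f$ by at most $1/N$, and the mean of $\bar f$ under $p^n$ is $\theta$. We have
$$|f_H(T)-\theta|\le|f_H(T)-\bar f(S)|+|\bar f(S)-\bar f(F)|+|\bar f(F)-\theta| .$$
On success, the middle term is at most $D/N\le4\gamma$.

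Apply McDiarmid's inequality to $G$ given $(U,S,H)$ for the first term, and to $F$ given $(U,H)$ for the last. Each exceeds $t/2$ with probability at most
$$2\exp\big(-2(t/2)^2N^2/n\big)=2e^{-Nt^2}.$$
Neither application conditions on success. A union bound and (5) give (a).

**Part (b).** On success, $R_{emp}(H;T)$ is within $D/N\le4\gamma$ of the average of $R_{emp}(H;F)$ and $R_{emp}(H;G)$. Condition on $H$ and apply Bernstein's inequality to each of these two empirical risks. Except with probability $2e^{-t}$, each is within
$$\sqrt{\frac{2\sigma_H^2t}n}+\frac{2t}{3n}$$
of $R_{true}(H)$. Substituting $n=N/2$, taking a union bound and using (5) gives (b).

**Part (c).** Fix $\zeta>0$, and choose $g_h\in\mathcal G_h$ with $pg_h\ge\mathcal E(h;p)-\zeta$. On success,
$$\hat p_Fg_H\le\hat p_Sg_H+\frac{2D}n\le4\alpha+16\gamma .$$
Since $F$ is independent of $H$, Hoeffding's inequality gives $\mathbb P^0\{pg_H-\hat p_Fg_H>t\}\le e^{-nt^2/2}$. By (5),
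$$\mathbb P^\star\{\mathcal E(H;p)>4\alpha+16\gamma+t+\zeta\}\le2e^{-Nt^2/4}.$$
Let $\zeta\to0$. ∎

## Appendix F. Proof of Corollary 1

Take a loss indexed by $(H,K)$, and put $Y=(|\text{gap}|-16\epsilon)_+$. Each fixed value of $K$ gives a loss indexed by $H$ alone. Theorem 2 and a union bound give $\mathbb P\{Y>t\}\le8|\mathcal K|e^{-Nt^2}$. Hence
$$\mathbb EY^2\le\int_0^\infty\min\{1,8|\mathcal K|e^{-Ns}\}\,ds=\frac{1+\log(8|\mathcal K|)}N .$$
The claim follows from $\mathbb EY\le\sqrt{\mathbb EY^2}$ and Fact 1. ∎

## Appendix G. Proof of Corollary 2

Put $n=N/2$ and $b=\lceil\sqrt n\,k^{1/4}\rceil$. Define a distribution on the integers by
$$\omega(r)=\frac1b\cos^2\frac{\pi r}{2b}\quad\text{for }|r|\le b,$$
and $\omega(r)=0$ otherwise. This is a discrete form of the classical density of least Fisher information on an interval (see Bickel, 1981).

The algorithm $\mathcal M$ answers a query $x$ by
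$$\frac1n\Big(\Big\lfloor\sum_ix(z_i)\Big\rfloor+\xi\Big),$$
clipped to $[0,1]$, with a fresh $\xi\sim\omega$ in each round. Since $|\xi|\le b-1$, its empirical error is at most $b/n\le2k^{1/4}/\sqrt n$.

Let $\mathcal M_{-i}$ omit $z_i$ from the sum. This changes the floor by $0$ or $1$. Since the cosine is $1$-Lipschitz,
$$\sum_r\big(\sqrt{\omega(r)}-\sqrt{\omega(r-1)}\big)^2\le2b\cdot\frac1b\Big(\frac\pi{2b}\Big)^2\le\frac5{b^2}.$$

Recall that the affinity $A=\sum_y\sqrt{P(y)Q(y)}$ of two distributions satisfies $\mathrm{TV}(P,Q)\le\sqrt{2(1-A)}$, and does not decrease under clipping. After any common history, the next answers of $\mathcal M$ and $\mathcal M_{-i}$ have affinity at least $\rho=(1-5/(2b^2))_+$. Summing out the rounds from last to first shows that the two transcripts have affinity at least $\rho^k\ge1-5k/(2b^2)$. Therefore $\mathcal M$ is $\gamma$-stable with
$$\gamma=\frac{\sqrt{5k}}b\le\frac{\sqrt5\,k^{1/4}}{\sqrt n}.$$

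Apply parts (c) and (a) of Theorem 1. The constants are $\sqrt2\,(8+16\sqrt5)<62$ and $4\sqrt{10}<13$. ∎

## Appendix H. Proof of Theorem 3

**Upper bound.** Put $\epsilon'=\epsilon/73$, and take an algorithm that attains $m^*(\epsilon')$. Giving it extra examples that it ignores preserves its error and cannot increase its variational information. We may therefore assume that it uses $m=\max\{m^*(\epsilon'),\lceil1/\epsilon'\rceil\}$ examples.

Apply Theorem 2 at rate $\epsilon'$, with $\alpha=t=\epsilon'$ and with the least even $N$ satisfying
$$N\ge\max\Big\{6m\Lambda,\ \frac{4\log(8/\beta)}{\epsilon'^2}\Big\}.$$
The error exceeds $73\epsilon'=\epsilon$ with probability at most $\beta$. The absolute gap exceeds $17\epsilon'$ with probability at most $\beta$. Since $\Lambda=O(\log\log(1/\epsilon))$ and $\Lambda/\epsilon'=O(1/\epsilon^2)$, this $N$ satisfies the stated bound.

**Lower bound.** Consider an algorithm that attains $N=N^*(\epsilon,\beta)$. Its error and its absolute gap are at most $1$, so their expectations are at most $\epsilon+\beta\le2\epsilon$. Thus $N\ge m^*(2\epsilon)$.

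Next, let $p$ be uniform on two points, and let the loss be the indicator of one of them, regardless of $H$. The requirement on the gap becomes
$$\mathbb P\big\{|\mathrm{Bin}(N,\tfrac12)/N-\tfrac12|>\epsilon\big\}\le\beta .$$
For $\beta\le\epsilon\le\epsilon_0$, the standard lower bound on binomial tails gives $N=\Omega(\log(1/\beta)/\epsilon^2)$. Averaging the two lower bounds completes the proof. ∎
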